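# Geometric GAN with Laplace Instance Noise: A Dimension-Linear Error Bound and No Spurious Local Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Ye proposed geometric GAN, which replaces the mean difference hyperplane by an SVM hyperplane. They proved that its global Nash equilibria reproduce the data distribution. Mode collapse, however, concerns local equilibria. We study the game in function space on a $d$-dimensional torus, with discriminators clipped to the margin and one fixed Laplace instance noise. For arbitrary data and generator distributions, we prove that every local Nash equilibrium reproduces the data. This follows from an error bound that controls the separability of the two distributions by the discriminator's excess hinge risk and the generator's gain from one small random move. Its constant is linear in $d$ and does not depend on the distributions. In the differential form of the bound, the factor $d$ is optimal. Consequently, if each soft-margin discriminator and each generator update is fitted to inverse-polynomial accuracy, a local accept-or-reject update converges from every initialization in polynomially many rounds, without annealing. In contrast, for $d\ge5$ we exhibit nearly optimal mean difference hyperplanes that leave almost the whole generator without a signal.

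## 1 Introduction

A generative adversarial net (GAN) [1] trains a generator against a classifier. In geometric GAN [2] the classifier is a soft-margin support vector machine (SVM). For a data distribution $P$ and a generator distribution $Q$, the two players minimize
$$
E_{P}[1-D]_+ + E_{Q}[1+D]_+ \qquad\text{and}\qquad -E_Q D ,
$$
respectively. Lim and Ye proved that $Q=P$ when both players are globally optimal. They also observed that the SVM hyperplane collapses fewer modes than the mean difference (MD) hyperplane.

Their theorem does not explain this observation. A generator moves its samples only a short distance, and the samples can sit at local maxima of $D$ far from the missing modes. Even if exact traps are excluded, the region that the discriminator prefers may have exponentially small volume in high dimension, so the signal may be too weak to use.

This paper removes both difficulties by adding a fixed multivariate Laplace noise to the discriminator's input. We work on a torus, with clipped discriminators and with both players in function space. The results are as follows.

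- **Error bound.** If a nearly optimal hinge discriminator is used and the noisy distributions are $\delta$ apart in $L^1$, then one small random move, kept when it helps, gains the generator at least a constant times $(\delta/d)^3$. No assumption is made on $P$ or $Q$.
- **Local equilibria.** Every local Nash equilibrium has $Q=P$.
- **Convergence.** Given sufficiently accurate soft-margin discriminators and generator fits, a local update reaches separability $O(\delta)$, and Wasserstein distance $O(\sqrt{d\delta})$, in $O((d/\delta)^9)$ rounds from any initialization.

The proof depends on the margin. An optimal hinge discriminator is constant wherever one class dominates. This eliminates the one term of indefinite sign in Bochner's formula for the generator's gradient.

## 2 Related Approaches

### 2.1 Hyperplanes and instance noise

McGAN [3] uses a discriminator $\langle w,\Phi(x)\rangle$ whose unit normal $w$ points along the difference of the mean features. Geometric GAN takes $w$ from a soft-margin SVM and moves the generated features along it.

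Instance noise was introduced in [4, 5], and its effect on local stability was studied in [6]. Diffusion-GAN [7] mixes Gaussian noise levels. Our noise is also such a mixture, but its weights are fixed so that it inverts the operator $1-\Delta$. The penalty in Section 3.3 uses the norm of Fisher GAN [8].

### 2.2 Convergence in function space

The idea of excluding local Nash equilibria by potential theory is due to Coulomb GAN [9]. The closest rigorous results concern the resulting MD gradient flows.

- For the Coulomb kernel on the torus, the flow converges for bounded densities. It converges exponentially if the target is bounded below, at a rate governed by that lower bound [10, 11].
- For smoother Sobolev kernels, [11] proves local convergence. Global convergence to the uniform target is proved in [12] for a class of $C^2$ kernels.
- Desai et al. [13] add upwind jumps, in the sense of [14], and obtain qualitative convergence for energy kernels. Their argument uses the full support of the jump distribution. Our generator update is a variant of these jumps.
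- Algorithms such as [15] find second-order stationary points in Wasserstein space. To conclude global optimality, they need a separate result on the landscape.

Diffusion models have guarantees that are polynomial in the dimension for arbitrary data of bounded support, given accurate scores [16]. They follow a prescribed path of noise levels. We know of no earlier bound of this kind for the local equilibria of a single fixed GAN game.

## 3 Geometric GAN with Laplace Instance Noise

### 3.1 The noisy game

Let $\mathbb T=\mathbb R^d/(\ell\mathbb Z)^d$ with $\ell=2\pi/\sqrt{\log(6d)}$, and let $dx$ be its uniform probability measure. Bounded data in $\mathbb R^d$ can be rescaled into a cube of side $\ell/2$, which embeds isometrically in $\mathbb T$.

Let $N$ be a standard Gaussian vector, and let $H_t\psi(y)=E\psi(y+\sqrt{2t}N)$ be the heat semigroup. The instance noise is $\xi=\sqrt{2\mathsf e}\,N$, where $\mathsf e$ is an independent exponential variable of mean one. Adding $\xi$ applies the symmetric Markov operator
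$$
G=\int_0^\infty e^{-t}H_t\,dt=(1-\Delta)^{-1}.
$$

For probability measures $P,Q$ on $\mathbb T$, let $p=GP$ and $q=GQ$ be the noisy densities, and put $f=p-q$. The two costs become
$$
R(D,Q)=\int \big(p[1-D]_+ + q[1+D]_+\big)dx,\qquad L(D,Q)=-\int h\,dQ,\qquad h:=GD .
$$
Clipping $D$ to $[-1,1]$ never increases $R$, and **all hinge discriminators below take values in $[-1,1]$**. Then $R=2-\int fD$, so $\min_D R=2-S$, where
$$
S=S(P,Q):=\int|f|\,dx
$$
is the *separability*. We call $D$ *$\eta$-optimal* if $R(D,Q)\le 2-S+\eta$, and *optimal* if this holds with $\eta=0$. Lemma B.1 shows that separability controls the Wasserstein distance between the noiseless distributions:
$$
W_1(P,Q)\le 5\sqrt{d\,S(P,Q)}. \tag{1}
$$

### 3.2 Error bounds and local Nash equilibria

The generator has two elementary local moves. Following $\nabla h$ lowers its cost at rate $|\nabla h|^2$. Diffusing the samples at which $\Delta h>0$ lowers it at rate $[\Delta h]_+$. These two rates control the separability.

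**Theorem 3.1.** *If $P$ and $Q$ have smooth densities and $D$ is optimal, then*
$$
S(P,Q)\le 288\,d\int\big(|\nabla h|^2+[\Delta h]_+\big)\,dQ .
$$

*Proof.* See Appendix A. ∎

To allow singular distributions and inexact discriminators, we use a move of finite size. Propose $y'=y+\sqrt{2t}N$ with $t$ uniform on $[0,T]$, and keep it if it increases $h$. The expected gain is
$$
\Gamma_T(y)=\frac1T\int_0^T E\big[h(y+\sqrt{2t}N)-h(y)\big]_+\,dt .
$$
The following is the main result.

**Theorem 3.2.** *Let $K=2\cdot10^5$. For all probability measures $P,Q$ on $\mathbb T$, every $\eta$-optimal $D$ and every $T\in(0,1]$,*
$$
S(P,Q)\le K d\left(T+\frac{\eta}{T^2}+\int\min\Big\{1,\frac{\Gamma_T}{T^2}\Big\}dQ\right). \tag{2}
$$
*In particular, if $S(P,Q)\ge\delta>0$ and $T=\delta/(2Kd)$, then*
$$
\eta+\int\Gamma_T\,dQ\ \ge\ \Big(\frac{\delta}{2Kd}\Big)^3. \tag{3}
$$

*Proof.* See Appendix A. ∎

The proposal in (3) has mean squared length $\delta/(2K)$, so it is small in every dimension.

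Suppose $Q$ is the law of $g(z)$. We call $(D,g)$ a *local Nash equilibrium* if $D$ is optimal and, for some $r>0$, no measurable generator within uniform distance $r$ of $g$ has lower cost. Since $R$ is convex in $D$, local and global optimality coincide for the discriminator.

**Theorem 3.3.** *Let $P,Q$ be probability measures on $\mathbb T$ and let $D$ be optimal. If $Q$-almost every point is a local maximum of $h$, then $Q=P$. In particular, a generator belongs to a local Nash equilibrium if and only if $Q=P$.*

*Proof.* See Appendix A. ∎

Without noise this fails already for the parallel lines of [2], because an optimal $D$ can equal $-1$ on a neighborhood of the generated line.

### 3.3 Convergence of geometric GAN

For training we use the soft-margin cost with tuning parameter $C$,
$$
R_C(D,Q)=\frac1{2C}\int D^2(p+q)\,dx+R(D,Q).
$$
The penalty equals $\|w\|^2/(2C)$ when the features, including a constant feature, are orthonormal for $p+q$. The minimum of $R_C$ is taken over all discriminators.

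Given $\delta\in(0,1]$, fix
$$
T=\frac{\delta}{2Kd},\quad \gamma=T^3,\quad C=\frac{16}{\gamma},\quad \beta=2^{-10}\gamma^2,\quad n=\Big\lceil \frac{256}{\gamma^2}\Big\rceil,\quad \eta_0=2^{-14}\gamma^3 .
$$
Round $k$ consists of three steps.

1. **Hyperplane search and discriminator update.** Find $D_k$ with $R_C(D_k,Q_k)\le\min_DR_C(D,Q_k)+\eta_0$.
2. **Generator update.** Draw $y\sim Q_k$. With probability $1-\beta$, keep it. Otherwise draw a proposal $y'$ as above and independent noises $\xi_1,\dots,\xi_n$, and move to $y'$ if and only if $\sum_i\big(D_k(y'+\xi_i)-D_k(y+\xi_i)\big)>0$. Let $Q_k'$ be the resulting law.
3. **Optional refit.** Take any $Q_{k+1}$ with $W_1(Q_{k+1},Q_k')\le\eta_0$.

If $D_k=\langle w,\Phi\rangle+b$, step 2 accepts exactly those moves that advance the averaged feature vector along $w$. Step 3 allows a network to be fitted to the moved samples.

**Theorem 3.4.** *Let $P$ and $Q_0$ be any probability measures on $\mathbb T$, and let $(Q_k)$ satisfy steps 1–3. Then for every $k\ge 2^{14}(2Kd/\delta)^9$,*
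$$
S(P,Q_k)\le2\delta,\qquad W_1(P,Q_k)\le5\sqrt{2d\delta}.
$$

*Proof.* See Appendix B. ∎

The accuracy in step 1 is an assumption, like score accuracy in [16]. The theorem bounds the number of rounds. It does not bound the samples or the computation needed to fit a discriminator.

## 4 Examples

**Example 4.1 (The factor $d$ is necessary).** Let $d\ge3$ and let $\mathcal B$ be the ball of small radius $r$ about $0$. Let $\tau$ be the exit time from $\mathcal B$ of the Brownian motion with generator $\Delta$ started at $0$. Put $c=Ee^{-\tau}$, so that $1-c\sim r^2/(2d)$ as $r\to0$. Take
$$
P=\delta_0,\qquad Q=c\,\mathrm{Unif}(\partial\mathcal B)+(1-c)\,dx .
$$
By the strong Markov property, $f=-(1-c)$ outside $\overline{\mathcal B}$. Hence $S=2\int f_-\ge(1-o(1))\,r^2/d$.

On $\partial\mathcal B$, the function $G1_{\mathcal B}$ is at most the Newtonian potential $r^2/(d(d-2))$, plus $O_d(r^d)$ from the periodic images. Therefore
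$$
S\ge(d-2-o(1))\int G1_{\mathcal B}\,dQ .
$$

Now replace $P,Q$ by $H_\epsilon P,H_\epsilon Q$ and let $\epsilon\to0$. The optimal discriminators tend to $-1$ outside $\overline{\mathcal B}$, so $a=(1+h)/2\le G1_{\mathcal B}+o(1)$ uniformly. Lemma A.1 gives $|\nabla h|^2+[\Delta h]_+\le18a$. Thus the constant $288d$ in Theorem 3.1 cannot be replaced by anything smaller than $(d-2)/18$.

**Example 4.2 (A small cluster captures the mean difference).** Keep the same noise, and let the MD discriminator maximize $\int fD$ subject to $\|D\|_{L^2(dx)}\le1$. Let $d\ge5$. Fix smooth densities $P_0\ne Q_0$ and any $\eta\in(0,1)$.

Choose a nonzero smooth $\varphi$ of integral zero, supported in the unit ball. Put
$$
\varphi_\epsilon=c_\epsilon\epsilon^{4-d}\varphi(\cdot/\epsilon),\qquad \mu_\epsilon=(1-\Delta)^2\varphi_\epsilon,
$$
with $c_\epsilon>0$ chosen so that $\|\mu_\epsilon\|_1=2\eta$. Then $c_\epsilon$ has a positive limit as $\epsilon\to0$. Define
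$$
P=(1-\eta)P_0+[\mu_\epsilon]_+,\qquad Q=(1-\eta)Q_0+[\mu_\epsilon]_- .
$$
We have $S(P,Q)\ge S(P_0,Q_0)-4\eta$. Moreover $f=f_0+f_1$, where $f_0=(1-\eta)G(P_0-Q_0)$ is fixed and $f_1=(1-\Delta)\varphi_\epsilon$ satisfies $\|f_1\|_2\asymp\epsilon^{2-d/2}\to\infty$.

Take $D=f_1/\|f_1\|_2$. Then $\int fD\to\infty$, and the component of $f$ orthogonal to $D$ has norm at most $\|f_0\|_2$. The MD suboptimality therefore satisfies
$$
\|f\|_2-\int fD\le\frac{\|f_0\|_2^2}{2\int fD}\to0 .
$$
But $h=\varphi_\epsilon/\|f_1\|_2$ vanishes outside a ball of radius $\epsilon$. For any $T$, a proposal thus increases $h$ with probability at most $\eta+o(1)$, and rescaling $D$ does not change this.

Now use the hinge cost with the penalty $\|D\|_{L^2(dx)}^2/(2C)$, which involves the same norm. A clipped discriminator within $\eta$ of the minimum is $(\eta+\frac1{2C})$-optimal. Take $T=S/(2Kd)$ and suppose $\eta+\frac1{2C}\le T^3/2$. By (3) and $|h|\le1$, a proposal increases $h$ with probability at least $T^3/4$. This bound stays away from zero as $\eta,\epsilon\to0$.

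## 5 Conclusion

On the torus, with clipped discriminators and Laplace instance noise, geometric GAN has no spurious local equilibria in function space. The statement survives inverse-polynomial errors by both players, and it yields convergence in polynomially many rounds. Example 4.2 shows that the MD hyperplane in $L^2(dx)$ lacks this robustness. We have not optimized the exponents 3 and 9, and the results do not cover simultaneous gradient descent on fixed finite networks.

## Appendix A: Proofs for Theorems 3.1–3.3

The argument combines classical balayage with Bochner's formula. The latter is used much as in Weinberger's treatment of the torsion problem [17]. We quote two standard facts.

- The resolvent of Brownian motion killed on leaving an open set is symmetric with respect to $dx$ [19, Chapter 4].
- Ekeland's principle [18]: let $F\ge0$ be continuous on a Banach space. For every $\nu$ and $\kappa>0$ there is $\nu'$ such that $\kappa\|\nu'-\nu\|\le F(\nu)$ and $F(\mu)\ge F(\nu')-\kappa\|\mu-\nu'\|$ for all $\mu$.

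We also use
$$
G\psi\ge\tfrac16\int\psi\,dx\qquad(\psi\ge0). \tag{4}
$$
To see this, let $t\ge1$. By its Fourier series, the one-dimensional heat kernel is at least $1-2\sum_{j\ge1}(6d)^{-j^2}\ge1-\frac1{2d}$. So the kernel of $H_t$ is at least $\frac12$, and that of $G$ is at least $\frac1{2e}>\frac16$.

Throughout this appendix, $\theta:\mathbb T\to[0,1]$ is measurable, $a=G\theta$ and $v=|\nabla a|^2$. A discriminator $D$ corresponds to $\theta=(1+D)/2$, and then $h=2a-1$. We write $X_t$ for Brownian motion with generator $\Delta$ started at $y$, and put $Z_t=a(X_t)-a(y)$.

The definition of $G$ gives $\Delta a=a-\theta\in[-1,1]$ and
$$
H_ta-a=\int_0^tH_r(a-\theta)\,dr. \tag{5}
$$
Hence $Z_t-\int_0^t(a-\theta)(X_r)\,dr$ is a martingale.

**Lemma A.1.** *The function $a$ is $C^1$, and $v\le\min\{\frac14,4a\}$. For every $t\in(0,1]$,*
$$
v(y)\le5\Big(\frac{E[Z_t]_+}{\sqrt t}+\sqrt t\Big). \tag{6}
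$$

*Proof.* For bounded $\psi$ and a unit vector $e$,
$$
\partial_eH_t\psi(y)=(2t)^{-1/2}E\big[\psi(y+\sqrt{2t}N)\,N\!\cdot\! e\big]. \tag{7}
$$
Thus $|\nabla H_t\theta|\le(4\pi t)^{-1/2}$. Integrating against $e^{-t}dt$ shows that $a\in C^1$ and $|\nabla a|\le\frac12$.

Since $\|N\cdot e\|_3\le\sqrt2$, Hölder's inequality in (7) also gives $|\nabla H_t\theta|\le t^{-1/2}(H_t\theta)^{2/3}$. Put $\alpha=a(y)$, which is positive unless $a\equiv0$. Use the first bound for $t\le\alpha$ and the second for $t>\alpha$. Hölder's inequality in $t$ yields
$$
|\nabla a(y)|\le\sqrt{\alpha/\pi}+\Big(\int_\alpha^\infty t^{-3/2}dt\Big)^{1/3}\alpha^{2/3}=(\pi^{-1/2}+2^{1/3})\sqrt\alpha\le2\sqrt\alpha .
$$

It remains to prove (6). By (5), $|EZ_t|\le t$, so $E|Z_t|\le2E[Z_t]_++t$. The Gaussian Poincaré inequality gives $EZ_t^2\le t/2+t^2\le2t$. By (7) and two applications of the Cauchy–Schwarz inequality,
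$$
|\nabla H_ta(y)|^2\le\frac1{2t}\,E|Z_t|\,\sqrt{3EZ_t^2}\le\sqrt{\frac3{2t}}\,\big(2E[Z_t]_++t\big).
$$
Finally, (5) and (7) give $|\nabla H_ta-\nabla a|\le2\sqrt{t/\pi}$. Hence $v\le2|\nabla H_ta|^2+8t/\pi$. Since $2\sqrt6<5$ and $\sqrt6+8/\pi<5$, this proves (6). ∎

Now let $f$ be any smooth function, and suppose that
$$
\theta=1\ \text{ a.e. on }\{f>0\},\qquad \theta=0\ \text{ a.e. on }B:=\{f<0\}. \tag{8}
$$
Let $\tau=\inf\{t\ge0:X_t\notin B\}$ and $\Pi\varphi(y)=E[e^{-\tau}\varphi(X_\tau);\tau<\infty]$. Define the test function
$$
U=\begin{cases}72d\,\Pi v,&\int\theta\le\frac12,\\[2pt] 1-\Pi1,&\int\theta>\frac12.\end{cases}
$$
By Lemma A.1, $0\le U\le18d$.

**Lemma A.2.** *Assume (8) and put $\nu=(1-\Delta)f$. Then $\Pi a\le a$ and*
$$
-\int U\nu\,dx\ \ge\ \min\Big\{\int f_+,\int f_-\Big\}.
$$

*Proof.* Let $G_B\psi(y)=E\int_0^\tau e^{-t}\psi(X_t)\,dt$ be the killed resolvent. The strong Markov property gives $\Pi G=G-G_B$. Hence $\Pi a\le a$, and $\Pi G$ is symmetric.

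Since $f=0$ on $\partial B$ and $\tau=0$ off $B$, we have $\Pi G\nu=\Pi f=f_+$. For smooth $\varphi$, symmetry therefore gives
$$
\int(\Pi\varphi)\,\nu=\int f_+\,(1-\Delta)\varphi. \tag{9}
$$
Taking $\varphi=1$ and using $\int\nu=\int f$, we get $-\int(1-\Pi1)\nu=\int f_-$. This settles the case $\int\theta>\frac12$.

For the other case, put $a_\epsilon=H_\epsilon a$, $\theta_\epsilon=H_\epsilon\theta$ and $\varphi=|\nabla a_\epsilon|^2$. Bochner's formula and $\Delta a_\epsilon=a_\epsilon-\theta_\epsilon$ give
$$
\begin{aligned}
(\Delta-1)\varphi&=2|\nabla^2a_\epsilon|^2+|\nabla a_\epsilon|^2+2\nabla a_\epsilon\cdot\nabla(1-\theta_\epsilon)\\
&\ge\frac2d(a_\epsilon-\theta_\epsilon)^2+2\nabla a_\epsilon\cdot\nabla(1-\theta_\epsilon).
\end{aligned}
$$
Because $f_+$ is Lipschitz, we may integrate the last term by parts:
$$
\int f_+\nabla a_\epsilon\cdot\nabla(1-\theta_\epsilon)=-\int_{\{f>0\}}(1-\theta_\epsilon)\big(\nabla f\cdot\nabla a_\epsilon+f\Delta a_\epsilon\big).
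$$
The second factor on the right is bounded uniformly in $\epsilon$. By (8), the first tends to zero in $L^1(\{f>0\})$. This is the step that uses the saturation of the hinge discriminator.

Also $\varphi\to v$ uniformly. Passing to the limit in (9) gives
$$
-\int(\Pi v)\,\nu\ge\frac2d\int f_+(1-a)^2 .
$$
If $\int\theta\le\frac12$, then $1-a=G(1-\theta)\ge\frac1{12}$ by (4), and the claim follows. ∎

For $T\in(0,1]$, put
$$
s=T/4,\qquad M=\max_{t\le2s}Z_t,\qquad V(y)=EM .
$$

**Lemma A.3.** *Under (8), $U\le72d\,(9V/s+5s)$.*

*Proof.* Let $\sigma=\min\{\tau,s\}$. Since $\theta=0$ a.e. on $B$, optional stopping gives
$$
0\le\int_0^sE[a(X_t);\,t<\tau]\,dt=EZ_\sigma\le V. \tag{10}
$$

Suppose $\int\theta>\frac12$. Then $a\ge\frac1{12}$ by (4), so $E\sigma\le12V$. Hence $U=E[1-e^{-\tau}]\le E\sigma/s\le12V/s$.

Otherwise, split $\Pi v$ according to whether $\tau>s$. For each $t\le s$, the bounds $v\le4a$ and $\Pi a\le a$ and the Markov property give
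$$
E[e^{-\tau}v(X_\tau);\,s<\tau<\infty]\le4E[a(X_t);\,t<\tau].
$$
Averaging over $t\in[0,s]$ and using (10), we see that this part is at most $4V/s$.

The remaining part is at most $Ev(X_\sigma)$. Apply (6) at the point $X_\sigma$ with time $s^2$. Since $[Z_{\sigma+s^2}-Z_\sigma]_+\le M-Z_\sigma$ and $EZ_\sigma\ge0$, the strong Markov property gives $Ev(X_\sigma)\le5V/s+5s$. Adding the two parts proves the lemma. ∎

**Lemma A.4.** *Let $\theta$ be arbitrary, and let $\Gamma_T$ be the gain of $h=2a-1$. Then $V\le s^2+8\Gamma_T/s$.*

*Proof.* Put $I=\int_0^TE[Z_t]_+dt=2s\Gamma_T$. For $0<\lambda\le s$, let $\sigma_\lambda$ be the first time at which $Z=\lambda$.

On the event $\{M\ge\lambda\}=\{\sigma_\lambda\le2s\}$, we have $\sigma_\lambda+\lambda\le T$. The drift of $Z$ is at least $-1$, so on this event $E[Z_{\sigma_\lambda+r}\mid\mathcal F_{\sigma_\lambda}]\ge\lambda-r$. Integrating over $r\in[0,\lambda]$ gives
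$$
I\ge\tfrac12\lambda^2\Pr(M\ge\lambda).
$$
Since $0\le M\le1$, it follows that
$$
V\le s^2+\int_{s^2}^s\frac{2I}{\lambda^2}\,d\lambda+\Pr(M\ge s)\le s^2+\frac{4I}{s^2}=s^2+\frac{8\Gamma_T}{s}. \qquad\blacksquare
$$

With these lemmas we can prove the three theorems.

*Proof of Theorem 3.1.* The function $f=p-q$ is smooth, optimality of $D$ implies (8), and $\int f_+=\int f_-=S/2$. Lemma A.2 and $U\ge0$ give $S/2\le\int U\,dQ$.

Note that $\Delta h=2a$ on $B$, and $|\nabla h|^2=4v$. If $\int\theta>\frac12$, then
$$
U\le1_B\le12a1_B\le6[\Delta h]_+ .
$$
Otherwise, we use $\Pi v=v$ off $B$ and $\Pi v\le4a$ on $B$. This gives
$$
U\le72d\,(v+4a1_B)\le144d\,\big(|\nabla h|^2+[\Delta h]_+\big). \qquad\blacksquare
$$

*Proof of Theorem 3.2.* We perturb the problem to a smooth one whose exact discriminator gives nearly the same function $a$.

Let $\nu=P-Q$ and $\epsilon>0$. On the Banach space of finite signed measures with the total variation norm, define
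$$
F(\mu)=\int\big([H_\epsilon G\mu]_+-\theta\,H_\epsilon G\mu\big)dx .
$$
This functional is nonnegative and Lipschitz. As $\epsilon\to0$,
$$
F(\nu)\to\int(f_+-\theta f)=\tfrac12\Big(S-\int fD\Big)\le\eta/2 .
$$

Apply Ekeland's principle with $\kappa=s^2$. It gives $\nu'$ with $\|\nu'-\nu\|\le b_\epsilon:=F(\nu)/s^2$, where $\limsup_{\epsilon\to0} b_\epsilon\le8\eta/T^2$. The function $f'=H_\epsilon G\nu'$ is real analytic, and $\|f'-H_\epsilon f\|_1\le b_\epsilon$. Hence
$$
\min\Big\{\int f'_+,\int f'_-\Big\}\ge S/2-b_\epsilon-o(1). \tag{11}
$$

Suppose $f'\not\equiv0$, so that its zero set is null. Put $\theta'=1_{\{f'>0\}}$, and define $a',V',U'$ from $(f',\theta')$ as above. By dominated convergence, $F$ has a two-sided derivative at $\nu'$ in the direction $\delta_y$, equal to
$$
\int(\theta'-\theta)\,H_\epsilon G\delta_y\,dx=H_\epsilon(a'-a)(y).
$$
Ekeland's inequality bounds its absolute value by $s^2$. By (5), $\|a'-a\|_\infty\le s^2+2\epsilon$, and so $V'\le V+2s^2+4\epsilon$.

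Apply Lemma A.3 to $\theta'$ and Lemma A.4 to $\theta$. Together with $U'\le18d$, they give
$$
U'\le72d\,(\Psi+36\epsilon/s),\qquad \Psi:=8T+1152\min\{1,\Gamma_T/T^2\}.
$$
Since $(1-\Delta)f'=H_\epsilon\nu'$, Lemma A.2 and (11) yield
$$
S/2-b_\epsilon-o(1)\le-\int U'H_\epsilon\nu'\le72d\int(\Psi+36\epsilon/s)\,d(H_\epsilon Q)+18d\,b_\epsilon .
$$
If $f'\equiv0$, the inequality between the outer terms follows directly from (11).

The function $\Psi$ is continuous and does not depend on $\epsilon$. Letting $\epsilon\to0$ gives
$$
S\le144d\int\Psi\,dQ+304\,d\,\eta/T^2,
$$
which implies (2). If $S\ge\delta$ and $T=\delta/(2Kd)$, then (2) gives $2T\le T+T^{-2}\big(\eta+\int\Gamma_T\,dQ\big)$, which is (3). ∎

*Proof of Theorem 3.3.* If $y$ maximizes $h$ on a ball of radius $r(y)>0$, then
$$
\Gamma_T(y)\le2\Pr\big(\sqrt{2T}\,|N|>r(y)\big)=o(T^2).
$$
Let $T\to0$ in (2) with $\eta=0$. Dominated convergence gives $S=0$, and hence $P-Q=(1-\Delta)f=0$.

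Now let $(D,g)$ be a local Nash equilibrium with radius $r$. For each rational vector $u$ with $|u|\le r$, compare $g$ with the generator $g+u\,1_{\{h(g+u)>h(g)\}}$. This shows that $h(g+u)\le h(g)$ almost surely. Since $h$ is continuous, $Q$-almost every point is a local maximum, and so $Q=P$.

Conversely, if $Q=P$, then $D=0$ is optimal and makes the generator cost constant. ∎

## Appendix B: Proof for Theorem 3.4

We first prove the Wasserstein estimate and a smoothness property of the soft-margin value.

**Lemma B.1.** *For all probability measures $P,Q$ on $\mathbb T$, $W_1(P,Q)\le5\sqrt{dS}$.*

*Proof.* If $S=0$ then $P=Q$, so assume $S>0$. Let $\varphi$ be 1-Lipschitz. After subtracting a constant, $|\varphi|\le\ell\sqrt d/4$. We have $|H_t\varphi-\varphi|\le\sqrt{2dt}$ and, by (7),
$$
|\Delta H_t\varphi(y)|=(2t)^{-1/2}\big|E[\nabla\varphi(y+\sqrt{2t}N)\cdot N]\big|\le\sqrt{d/(2t)} .
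$$
Since $\int H_t\varphi\,d(P-Q)=\int f\,(1-\Delta)H_t\varphi$,
$$
\int\varphi\,d(P-Q)\le2\sqrt{2dt}+S\big(\ell\sqrt d/4+\sqrt{d/(2t)}\big).
$$
Take $t=S/4$, and use $S\le2$ and $\ell<4.7$. ∎

Put $S_C(Q)=2-\min_DR_C(D,Q)$ and $m=p+q$.

**Lemma B.2.** *Let $C\ge1$.*

1. *The minimizer $D^*$ of $R_C(\cdot,Q)$ is $Cf/m$ clipped to $[-1,1]$. It is $1/C$-optimal, and $\max\{0,S-1/C\}\le S_C\le S$.*
2. *If $R_C(D,Q)\le R_C(D^*,Q)+\eta_0$, then $\int|D-D^*|\,q\le\sqrt{2C\eta_0}$.*
3. *For all $Q'$, $|S_C(Q')-S_C(Q)|\le2W_1(Q,Q')$ and $|S(P,Q')-S(P,Q)|\le W_1(Q,Q')$.*
4. *If $q'=GQ'$ satisfies $-\beta q\le q'-q\le2\beta q$ with $\beta\le\frac12$, then*
$$
S_C(Q')\le S_C(Q)-\int D^*(q'-q)+\beta/C+16C\beta^2 .
$$

*Proof.* For clipped $D$,
$$
R_C=2-\int fD+\frac1{2C}\int D^2m,
$$
and the penalty lies in $[0,1/C]$. Pointwise minimization gives item 1. Strong convexity gives $\frac1{2C}\int(D-D^*)^2m\le\eta_0$, and the Cauchy–Schwarz inequality gives item 2.

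Write $S_C=\int\phi(q)\,dx$, where for fixed $p$,
$$
\phi(q)=m\,\omega(r),\qquad r=\frac{p-q}{m},\qquad \omega(r)=\max_{|t|\le1}\Big(rt-\frac{t^2}{2C}\Big).
$$
Here $\omega'(r)$ is $Cr$ clipped to $[-1,1]$, and $\partial_qr=-(1+r)/m$. Therefore
$$
\phi'(q)=-D^*-\frac{(D^*)^2}{2C},\qquad 0\le\phi''(q)=\frac{(1+r)^2\omega''(r)}{m}\le\frac{4C}{m}\quad\text{a.e.}
$$

By Lemma A.1, $G\psi$ is 1-Lipschitz whenever $|\psi|\le1$. Hence $\|q'-q\|_1\le W_1(Q,Q')$. Together with $|\phi'|\le2$, this proves item 3.

For item 4, note that $m\ge q/2$ on the segment from $q$ to $q'$. The Taylor remainder is thus at most $4C(q'-q)^2/q\le16C\beta^2q$. The term containing $(D^*)^2$ contributes at most $\beta/C$. ∎

*Proof of Theorem 3.4.* Consider one round. Write $Q=Q_k$ and $Q'=Q_k'$, and put $h^*=GD^*$.

The proposals have law $\bar Q=\frac1T\int_0^TH_tQ\,dt$. The definition of $G$ gives $H_tGQ\le e^tGQ$. Since $T\le\frac12$, it follows that $G\bar Q\le2q$. Also $-\beta Q\le Q'-Q\le\beta\bar Q$, so item 4 of Lemma B.2 applies.

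Let
$$
A=h^*(y')-h^*(y),\qquad \hat A=\frac1n\sum_i\big(D_k(y'+\xi_i)-D_k(y+\xi_i)\big).
$$
The Monte Carlo error contributes at most $2/\sqrt n$ to $E|\hat A-A|$. Replacing $D_k$ by $D^*$ contributes at most $\int|D_k-D^*|(q+G\bar Q)$. By item 2,
$$
E|\hat A-A|\le\frac2{\sqrt n}+3\sqrt{2C\eta_0}\le\frac\gamma8+\frac\gamma4 .
$$
Since $A\,1_{\{\hat A>0\}}\ge[A]_+-|\hat A-A|$, we obtain
$$
\int D^*(q'-q)=\beta\,E\big[A\,1_{\{\hat A>0\}}\big]\ge\beta\Big(E[A]_+-\frac{3\gamma}8\Big).
$$

Suppose $S(P,Q_k)\ge\delta$. Applying (3) to $D^*$ gives $E[A]_+\ge\gamma-1/C$. We have $2/C=\gamma/8$ and $16C\beta=\gamma/4$, so items 3 and 4 yield
$$
S_C(Q_{k+1})\le S_C(Q_k)-\frac{\beta\gamma}4+2\eta_0=S_C(Q_k)-2^{-13}\gamma^3. \tag{12}
$$
Because $0\le S_C\le2$, there is an index $k_0\le2^{14}\gamma^{-3}$ with $S(P,Q_{k_0})<\delta$.

In any round with $S(P,Q_k)<\delta$, we have
$$
S_C(Q_{k+1})\le S(P,Q_{k+1})\le\delta+2\beta+\eta_0 .
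$$
In every other round, $S_C$ decreases by (12). By induction, $S_C(Q_k)\le\delta+2\beta+\eta_0$ for all $k\ge k_0$. Item 1 then gives
$$
S(P,Q_k)\le\delta+2\beta+\eta_0+1/C\le2\delta .
$$
The Wasserstein bound follows from Lemma B.1. ∎
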